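# Distribution-Optimal Regret for Multi-period Multi-class Packing with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear multi-class multi-period packing problem (LMMP) with $J$ classes, $K$ actions, $d$-dimensional contexts, horizon $T$ and budget $B$. Kim, Iyengar and Zeevi (2023) bound the regret against the optimal static policy by $\tilde O((1+OPT/B)\sqrt{JdT})$. We replace $d$ by a *matching dimension* $\kappa_j\le\min\{d,K\}$, determined by the context distribution of class $j$. Our policy has regret $\tilde O((1+OPT/B)\sum_j\sqrt{p_j(1+\kappa_j)T})$ plus a lower-order term, where $p_j$ are the class probabilities. It needs no knowledge of the distributions or of $OPT$. For every family of context distributions with an intercept, we prove a matching lower bound, up to the square root of a logarithm, for long horizons and sufficiently many resources. The matching dimension can be an absolute constant even when the mean contexts span $\mathbb R^d$. In that case the regret improves by a factor of $\sqrt d$.

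## 1. Introduction

A seller with limited stock must decide which offer, if any, to make to each customer, while learning what the offers earn and consume. Kim et al. (2023) model this as LMMP. An arrival belongs to one of $J$ classes and carries a $d$-dimensional context for each of $K$ actions. The mean reward and the mean use of each of $m$ resources are class-specific linear functions of the chosen context. The total reward is compared with the value $OPT$ of the best static policy.

Their Theorem 5.1 gives regret $\tilde O((1+OPT/B)\sqrt{JdT})$ under a minimum eigenvalue condition and $B\ge\sqrt{JdT}$. This bound charges for all $d$ coordinates, whatever the context distributions are. However, random contexts make the feedback from one action informative about the others. Moreover, a decision-maker who sees the contexts before acting can select informative ones. This raises a question: *for given context distributions, what is the smallest achievable regret, and can it be achieved without knowing them?*

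Our answer rests on the following observation. Two selection rules with the same expected selected context have the same expected reward and consumption, for all parameter values. A static policy can therefore be replaced, at no cost, by the most informative rule that matches its mean. The matching dimension measures the estimation error that remains after this replacement.

The contributions are the following.

- We construct an estimator and a sampling design that attain this error under unknown context distributions (Theorems 4.1 and 4.2).
- We give an algorithm, `MME`, whose leading regret term is $\tilde O((1+OPT/B)\sum_j\sqrt{p_j(1+\kappa_j)T})$. Its regret also never exceeds $\tilde O((1+OPT/B)\sqrt{J\min\{d,K\}T})$. Neither bound requires an eigenvalue or budget condition (Theorem 5.1).
- We prove that the leading term is optimal for *each* family of context distributions with an intercept, when $m\ge1+J(K+1)$ (Theorem 5.3).
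- We exhibit distributions on which `MME` gains a factor $\sqrt d$, up to logarithms, over every policy that ignores the current contexts (Section 6).

The longer proofs are collected in the appendices.

## 2. Related Works

Two lines of research are relevant. The first is bandits with knapsacks (Badanidiyuru et al., 2018). For linear contexts, Agrawal and Devanur (2016) obtain regret $\tilde O((1+OPT/B)d\sqrt T)$ for budgets of order at least $T^{3/4}$. Later work treats regression oracles (Han et al., 2023; Slivkins et al., 2024), budgets of order $\sqrt T$ (Chzhen et al., 2023; Guo and Liu, 2025), and gap-dependent rates (Ben Yahmed, 2026). In linear models these bounds grow polynomially with $d$. Ma et al. (2024) and Wang et al. (2026) reduce this dependence by assuming sparse parameters, which we do not assume. These contextual papers use an oracle that adapts to the contexts. We keep the static oracle of Kim et al. (2023), the closest work, and make no claim about the stronger one.

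The second line exploits overlap between policies in unconstrained bandits (McMahan and Streeter, 2009; Metelli et al., 2021). For known outcome distributions, Eldowa et al. (2024) bound regret by a chi-squared capacity and prove lower bounds for selected families. For one-hot contexts, the simpler quantity $\bar\kappa_j$ below is at most one plus their capacity. Our $\kappa_j$ also optimizes over context-dependent rules and can be much smaller. Its dual form is akin to the constrained decision-estimation coefficient (Foster et al., 2023).

We borrow several techniques:

- Elimination with a minimax design comes from Dudík et al. (2011) and Badanidiyuru et al. (2014). Ruan et al. (2021) study designs for random contexts.
- Re-solving on a sample that includes the current arrival comes from Kesselheim et al. (2014).
- Aden-Ali et al. (2023) analyze leave-one-out procedures with reverse martingales.
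- Our weights are variance-stabilizing, as in Hadad et al. (2021).

### 2.1 Notation

Let $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $\mathcal S=\{\pi\in[0,1]^K:\sum_k\pi_k\le1\}$. The letters $C,c$ denote positive absolute constants, and $0\cdot\infty=0$.

For $A\succeq0$, put $\|v\|_{A^{-1}}=\sup\{v^\top w:w^\top Aw\le1\}$. This equals $(v^\top A^+v)^{1/2}$ on the range of $A$ and is infinite elsewhere. For $v\ne0$ it also equals $\sup_{v^\top w=1}(w^\top Aw)^{-1/2}$, so it is convex, lower semicontinuous and nonincreasing in $A$. Cauchy–Schwarz and a trace computation give
$$
\sum_k\pi_k\|v_k\|_{A^{-1}}\le\sqrt{\operatorname{rank}A}\qquad\text{for }\pi\in\mathcal S,\quad A=\sum_k\pi_kv_kv_k^\top. \tag{1}
$$

## 3. Linear Multi-period Packing Problem

In round $t$ the decision-maker sees an arrival $\xi_t=(j_t,x_{1,t},\dots,x_{K,t})$. Choosing $a_t\in[K]$ reveals
$$
y_{i,t}=\theta_i^{(j_t)\top}x_{a_t,t}+\eta_{i,t},\qquad i=0,\dots,m.
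$$
Coordinate $0$ is the reward, with conditional mean in $[-1,1]$. The other coordinates are resource consumptions, with conditional means in $[0,1]$. Skipping is written $a_t=0$ and has zero context and zero outcomes.

Each resource has budget $B=\rho T$, where $\rho>0$ is known. The process ends at $\tau$, the first round in which some total consumption reaches $B$, or at $\tau=T$ if there is no such round.

**Assumption 1** (Sub-Gaussian errors). Given the past, $\xi_t$ and $a_t$, each $\eta_{i,t}$ is centered and $\sigma$-sub-Gaussian, with $\sigma$ known.

**Assumption 2** (Independent arrivals). Independently of the past, $j_t=j$ with probability $p_j>0$, and the contexts then have a law $\mathbb F_j$ of bounded support. Contexts within a round may be dependent.

Let $\mu_{jk}=\mathbb E_{\mathbb F_j}x_k$. For a static policy $\pi\in\mathcal S^J$, put $f_i(\pi)=\sum_{j,k}p_j\pi_{jk}\theta_i^{(j)\top}\mu_{jk}$. Let $\pi^\star$ maximize $f_0$ subject to $f_i\le\rho$ for all $i\in[m]$. Write $v^\star=f_0(\pi^\star)\ge0$ and $OPT=Tv^\star$. The regret is
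$$
\mathcal R_T=\mathbb E\,\mathrm{Reg}_T,\qquad \mathrm{Reg}_T=OPT-\sum_{t\le\tau}\theta_0^{(j_t)\top}x_{a_t,t}.
$$

A policy is *context-blind* if $a_t$ depends on the current arrival only through $j_t$. Kim et al. (2023) write the expected reward with $\mu_{j_ta_t}$ in place of $x_{a_t,t}$. The two expressions agree for context-blind policies, and Appendix A.4 also covers their expression.

A *rule* is a measurable map $q$ from context tuples to $\mathcal S$. Each $\pi\in\mathcal S$ is a constant rule. The moments of a rule are
$$
z_j(q)=\mathbb E_{\mathbb F_j}\sum_kq_kx_k,\qquad \Sigma_j(q)=\mathbb E_{\mathbb F_j}\sum_kq_kx_kx_k^\top .
$$
The **matching dimension** $\kappa_j$ is defined by
$$
\sqrt{\kappa_j}=\sup_{\pi\in\mathcal S}\ \inf_{q:\,z_j(q)=z_j(\pi)}\ \sum_k\pi_k\|\mu_{jk}\|_{\Sigma_j(q)^{-1}}. \tag{2}
$$
Define $\bar\kappa_j$ in the same way with $q=\pi$. Scaling $\pi$ and $q$ by $s\le1$ scales the sum by $\sqrt s$, so both suprema may be restricted to probability vectors. Since $\Sigma_j(\pi)\succeq\sum_k\pi_k\mu_{jk}\mu_{jk}^\top$, inequality (1) gives
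$$
\kappa_j\le\bar\kappa_j\le\dim\operatorname{span}\{\mu_{j1},\dots,\mu_{jK}\}\le d\wedge K .
$$

Let $\bar\Sigma_j=K^{-1}\sum_k\mathbb E_{\mathbb F_j}x_kx_k^\top$, and let $r_j$ be its rank. Let $\Lambda_j\ge1$ be the least number with $\max_k\|x_k\|^2_{\bar\Sigma_j^{-1}}\le\Lambda_j$ almost surely. It is finite, and taking expectations shows $r_j\le\Lambda_j$. Put
$$
D=\sum_j\sqrt{p_j(1+\kappa_j)},\qquad M=\sum_j\big(\Lambda_j+d\sqrt{\Lambda_j}\big),
$$
$$
\bar D=\sum_j\sqrt{p_j(1+\bar\kappa_j)},\qquad \bar M=\sum_j\Lambda_j .
$$
Kim et al. (2023) additionally assume $x_k\in[0,1]^d$ and $\bar\Sigma_j\succeq\alpha I$. In that case $\Lambda_j\le d/\alpha$.

## 4. Proposed Method

The algorithm runs in phases of lengths $2,4,8,\dots$. This section describes one phase, of length $n$, and $t\in[n]$ counts rounds within it. For a confidence level $\delta\in(0,1]$, let
$$
L_n=\log\big(20(m+1)JKdn^2/\delta\big).
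$$

### 4.1 Proposed Estimator

Stack the vectors $\theta_i^{(j)}$ into $\Theta_i\in\mathbb R^{Jd}$. For an arrival $\xi$ of class $j(\xi)$, let $X_k(\xi)\in\mathbb R^{Jd}$ have $x_k$ in block $j(\xi)$ and zeros elsewhere. Write $X_{k,t}=X_k(\xi_t)$ and $\nu_{jk}=\mathbb E[\mathbb 1\{j(\xi)=j\}X_k]$, so that $f_i(\pi)=\sum_{j,k}\pi_{jk}\Theta_i^\top\nu_{jk}$.

Let $\hat P_t$ be the empirical distribution of the first $t$ arrivals of the phase, *including the current one*. Write $\hat{\mathbb E}_t$ for its expectation, and $\hat p_{j,t},\hat\nu_{jk,t}$ for the empirical versions of $p_j,\nu_{jk}$. For a map $q$ from the support of $\hat P_t$ to $\mathcal S$, put
$$
\hat z_t(q)=\hat{\mathbb E}_t\sum_kq_kX_k,\qquad \hat\Sigma_t(q)=\hat{\mathbb E}_t\sum_kq_kX_kX_k^\top .
$$
A design is *symmetric* if it draws $a_t\sim q_t(\xi_t)$, where $q_t$ has positive entries and is determined by $t$, $\hat P_t$ and the history before the phase.

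For such a design, write $\hat\Sigma_t=\hat\Sigma_t(q_t)$ and define
$$
\beta_{j,t}=\sqrt{\frac{2\hat p_{j,t}L_n}{t}}+\frac{5L_n}t,\qquad
s_{jk,t}=\sqrt{\frac{L_n}{n}}\,\|\hat\nu_{jk,t}\|_{\hat\Sigma_t^{-1}}+\beta_{j,t}.
$$
Let $w_{jk,t}$ be $\hat\nu_{jk,t}^\top\hat\Sigma_t^+X_{a_t,t}/s_{jk,t}$ clipped to $[-n/L_n,n/L_n]$. The estimates and their radii are
$$
\hat f_{i,jk}=\frac{\sum_{t\le n}w_{jk,t}\,y_{i,t}}{\sum_{t\le n}s_{jk,t}^{-1}},\qquad
\varepsilon_{jk}=\frac{(5+3\sigma)n}{\sum_{t\le n}s_{jk,t}^{-1}}. \tag{3}
$$

**Theorem 4.1** (Confidence bounds). *For any symmetric design, with probability at least $1-13(m+1)JKne^{-L_n}$, the following hold for all $i,j,k$ and $t\le n$.*

*(a) $|\Theta_i^\top(\hat\nu_{jk,t}-\nu_{jk})|\le\beta_{j,t}$, $\ |\hat p_{j,t}-p_j|\le\beta_{j,t}$, and $\hat p_{j,t}\le2p_j+2L_n/t$.*

*(b) $|\sum_{s\le t}\Theta_i^\top(X_{a_s,s}-\hat z_s(q_s))|\le\sqrt{2tL_n}$ and $|\sum_{s\le t}\eta_{i,s}|\le\sigma\sqrt{2tL_n}$.*

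*(c) $|\hat f_{i,jk}-\Theta_i^\top\nu_{jk}|\le\varepsilon_{jk}$.*

The rule $q_t$ may be fitted to the sample in an arbitrarily complex way. By symmetry, no complexity term appears in these bounds.

### 4.2 Proposed Algorithm

The algorithm keeps a polytope $\Pi\subseteq\mathcal S^J$ of surviving static policies. To measure a mismatch of means, define
$$
\|v\|_t=\min\Big\{\sum_{s\le t,\,k}|c_{s,k}|:\ v=\sum_{s\le t,\,k}c_{s,k}X_{k,s}\Big\}.
$$
Since all conditional means lie in $[-1,1]$, we have $|\Theta_i^\top v|\le\|v\|_t$. In round $t$ we minimize
$$
\Phi_t(q,\pi)=\|\hat z_t(q)-\hat z_t(\pi)\|_t+\sqrt{\frac{L_n}n}\,\max_{\pi'\in\Pi}\sum_{j,k}\pi'_{jk}\|\hat\nu_{jk,t}\|_{\hat\Sigma_t(q)^{-1}} \tag{4}
$$
over $\pi\in\Pi$ and maps $q$ with all $q_k\ge1/(2Kt)$. The first term makes $q$ behave like a surviving policy. The second makes it informative about all surviving policies.

All feasible matrices $\hat\Sigma_t(q)$ have the same range, which contains every $\hat\nu_{jk,t}$. Hence (4) is a continuous convex function of at most $(t+J)K$ variables on a compact convex set. Let $(q_t,\pi_t)$ be its minimizer of least Euclidean norm, and let $\Phi_t^\star$ be the minimum. The resulting design is symmetric.

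> **Algorithm 1: Match the Mean and Eliminate (`MME`)**
>
> Input: $\rho,\sigma,\delta$. Set $\Pi=\mathcal S^J$. For $n=2,4,8,\dots$, until the process ends:
>
> 1. For $t\in[n]$, observe $\xi_t$, solve (4), and draw $a_t\sim q_t(\xi_t)$.
> 2. Compute (3). Put $\hat f_i(\pi)=\sum_{j,k}\pi_{jk}\hat f_{i,jk}$ and $\varepsilon=\max_{\pi\in\Pi}\sum_{j,k}\pi_{jk}\varepsilon_{jk}$.
> 3. Let $\Pi'=\{\pi\in\Pi:\hat f_i(\pi)\le\rho+\varepsilon\ \ \forall i\in[m]\}$ and $U=\max_{\Pi'}\hat f_0$.
> 4. Replace $\Pi$ by $\{\pi\in\Pi':\hat f_0(\pi)\ge\frac{\rho}{\rho+2\varepsilon}(U-\varepsilon)-\varepsilon\}$. If this set or $\Pi'$ is empty, keep $\Pi$.

**Theorem 4.2** (Value of the design). *For all $t\le n$,*
$$
\Phi_t^\star\le1/t+\sqrt{2J(d\wedge K)L_n/n}.
$$
*On the event of Theorem 4.1, outside a further event of probability at most $4JKdne^{-L_n}$, for all $t\le n$,*
$$
\Phi_t^\star\le C\big(D\sqrt{L_n/n}+ML_n/t\big).
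$$
*The same statement holds with $(\bar D,\bar M)$ in place of $(D,M)$.*

## 5. Regret Analysis

**Theorem 5.1** (Regret bound of `MME`). *Under Assumptions 1 and 2, let $L=\log(2mJKdT/\delta)$. With probability at least $1-\delta$, simultaneously for all horizons $T$ with $B=\rho T$,*
$$
\mathrm{Reg}_T\le C(1+\sigma)\Big(1+\frac{OPT}B\Big)\min\Big\{\sum_j\sqrt{p_j(1+\kappa_j)TL}+ML^3,\ \ \sqrt{J(d\wedge K)TL}\Big\}.
$$
*The same statement holds with $(\bar\kappa_j,\bar M)$ in place of $(\kappa_j,M)$. For $\delta=1/T$, these bounds hold for $\mathcal R_T$.*

The second entry of the minimum shows that the guarantee is never of larger order than that of Kim et al. (2023). The first entry is the main improvement. In its leading term, $d$ enters only through $\kappa_j$ and the logarithm. In particular, for fixed $\sigma$, the regret is $o(OPT)$ once $B\wedge OPT\gg D\sqrt{TL}+ML^3$, which can be far below $\sqrt{JdT}$.

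The proof combines Section 4 with the following property of the elimination step.

**Lemma 5.2.** *Suppose $\pi^\star\in\Pi$ and Theorem 4.1(c) holds. Then $\pi^\star$ survives the phase, and every survivor $\pi$ satisfies*
$$
f_i(\pi)\le\rho+2\varepsilon\quad(i\in[m]),\qquad f_0(\pi)\ge v^\star-(4+2v^\star/\rho)\varepsilon .
$$

We next show that $\kappa_j$ is the right quantity. Say that $\mathbb F_j$ has an *intercept* if some vector $\iota_j$ satisfies $\iota_j^\top x_k=1$ almost surely for all $k$.

**Theorem 5.3** (Lower bound for each distribution). *Fix $p$, any laws $\mathbb F_1,\dots,\mathbb F_J$ with intercepts, and $m\ge1+J(K+1)$. Let $u,\rho\in(0,1/4]$ depend on $T$ so that $(u\wedge\rho)\sqrt T\to\infty$. Assume $u\ge\rho$ or $D\ge202$. For all large $T$ and every policy, even one that knows $p$, the laws and $T$, there is an instance with these laws and $\sigma=1$ such that*
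$$
OPT=(1+o(1))uT,\qquad \mathcal R_T\ge c\Big(1+\frac{OPT}B\Big)\sum_j\sqrt{p_j(1+\kappa_j)T}.
$$
*For context-blind policies this holds for every $m\ge1$, and with the infimum in (2) restricted to constant rules.*

The constant $c$ does not depend on the laws. The hard instances come from the optimality conditions of (2). For one class, define
$$
h(\vartheta)=\max_k\vartheta^\top\mu_k,\qquad G(\vartheta,q)=h(\vartheta)-\vartheta^\top z(q).
$$

**Lemma 5.4.** *If $\kappa\ge10^4$, there are vectors $\vartheta_0,\dots,\vartheta_K$, a distribution $\omega$ on $[K]$, and $g\ge\sqrt\kappa/768$ with the following properties. Put $\mathcal I_k(q)=(\vartheta_k-\vartheta_0)^\top\Sigma(q)(\vartheta_k-\vartheta_0)$. For every rule $q$ that never skips:*

*(i) if $G(\vartheta_0,q)<g$, then $\omega\{k:\mathcal I_k(q)\le1/64\}\ge1/2$;*

*(ii) if $\omega_k>0$ and $\mathcal I_k(q)\le1/64$, then $G(\vartheta_k,q)\ge g$.*

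*The same holds when both $\kappa$ and the conclusion are restricted to constant rules.*

A context-dependent rule can have $G<0$, so gains on one instance or class might offset losses on another. The additional resources in Theorem 5.3 prevent this while leaving the set of feasible static policies unchanged.

## 6. Examples

Below, $\mathbf e_k$ denotes a standard basis vector, and all classes have the stated law.

### 6.1 Noisy contexts

Suppose $\operatorname{Cov}(x_k)\succeq S\succ0$ for all $k$. For a probability vector $\pi$, the matrix $\Sigma=\Sigma(\pi)$ dominates both $S$ and $zz^\top$, where $z=z(\pi)$. Hence, for any vector $v$,
$$
\sum_k\pi_k\|\mu_k\|^2_{\Sigma^{-1}}=\|z\|_{\Sigma^{-1}}^2+\sum_k\pi_k\|\mu_k-z\|_{\Sigma^{-1}}^2\le1+\max_k\|\mu_k-v\|_{S^{-1}}^2 .
$$
By Cauchy–Schwarz, the right side bounds $\bar\kappa$.

Take $K=d$ and $x_k=(\mathbf e_k+U_k)/2$, with $U_k$ uniform on $[0,1]^d$. The context assumptions of Kim et al. (2023) hold with $\alpha=1/48$, and the means span $\mathbb R^d$. Here $\bar\kappa\le13$ and $\Lambda\le48d$. Theorem 5.1 therefore replaces their $\tilde O(\sqrt{JdT})$ factor by $\tilde O(\sqrt{JT}+Jd)$.

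### 6.2 Deterministic contexts

If $K=d$ and $x_k=\mathbf e_k$, then $\sqrt\kappa=\max_\pi\sum_k\sqrt{\pi_k}=\sqrt d$. Every policy is context-blind here, so Theorem 5.3 gives the rate $(1+OPT/B)\sqrt{JdT}$ already with one resource. A polynomial improvement must therefore depend on the distributions.

### 6.3 Selecting informative contexts

Let $d=K+1$ and $x_k=(1,\mathbf e_k/2,0)$ for $k<K$. Let $x_K=(1,\zeta,b)$, where $\zeta$ is uniform on $\{\pm1\}^{K-1}$ and $b$ is an independent fair bit.

The means are linearly independent, so the only constant rule matching $\pi$ is $\pi$ itself. The uniform distribution on $[K-1]$ then gives the value $\sqrt{K-1}$ in (2). By Theorem 5.3, context-blind policies have worst-case regret of order at least $(1+OPT/B)\sqrt{JdT}$.

Now write a probability vector as $\pi=(s\tilde\pi,1-s)$, with $\tilde\pi$ a distribution on $[K-1]$, and use the following rule.

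- With probability $1-s$, take action $K$.
- Otherwise, if $b=0$, take action $K$ with probability $\frac12+\frac14\tilde\pi^\top\zeta$.
- In all remaining cases, draw an action from $\tilde\pi$.

Conditionally on not using the first branch, action $K$ has probability $1/4$ and mean selected context $(1,\tilde\pi/2,0)$. So the rule matches the mean of $\pi$.

The rule takes action $K$ with probability at least $1/4$ whenever $b=0$. Thus $\Sigma(q)\succeq\frac18\operatorname{diag}(I_K,0)$, and $\|\mu_k\|^2_{\Sigma(q)^{-1}}\le10$ for $k<K$. Also $\Sigma(q)\succeq\pi_K\mu_K\mu_K^\top$. It follows that $\kappa\le(1+\sqrt{10})^2<18$. For long horizons, `MME` has regret $\tilde O((1+OPT/B)\sqrt{JT})$.

## 7. Conclusion

The matching dimension determines the long-horizon minimax regret of LMMP, up to a factor $\sqrt L$, for each family of distributions covered by Theorem 5.3. One algorithm attains this rate for all of them, at the price of solving a convex program in each round. We have not determined the optimal lower-order term, nor the distribution-wise rate for unrestricted policies with few resources.

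## A. Missing Proofs

For the upper bound, we analyze the algorithm as if it never stopped. The actual run is a prefix of this one. In A.1 and A.2, we condition on the history before the phase and write $L$ for $L_n$.

### A.1 Proof of Theorem 4.1

**Step 1. Sampling errors.** The variable $\mathbb 1\{j(\xi)=j\}\Theta_i^\top X_k$ lies in $[-1,1]$ and has variance at most $p_j$. Lemma B.1(i) gives
$$
|\Theta_i^\top(\hat\nu_{jk,t}-\nu_{jk})|\le\sqrt{\frac{2p_jL}t}+\frac{4L}{3t},\qquad
|\hat p_{j,t}-p_j|\le\sqrt{\frac{2p_jL}t}+\frac{2L}{3t}.
$$
The second inequality implies $\sqrt{p_j}\le\sqrt{\hat p_{j,t}}+2\sqrt{L/t}$ and $\hat p_{j,t}\le2p_j+2L/t$. Substitution proves (a).

**Step 2. A reverse martingale.** Generate $a_t$ from $q_t(\xi_t)$ using an independent uniform variable $U_t$. Let
$$
\mathcal G_t=\sigma\big(\hat P_t,\ (\xi_s,U_s)_{t<s\le n}\big),
$$
with $\hat P_0$ trivial. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $(\xi_t,a_t)$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the map $q_t$ is fixed, $\xi_t$ has law $\hat P_t$ by exchangeability, and $U_t$ is uniform and independent of $\xi_t$. Therefore
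$$
\mathbb E[X_{a_t,t}\mid\mathcal G_t]=\hat z_t(q_t),\qquad
\mathbb E[X_{a_t,t}X_{a_t,t}^\top\mid\mathcal G_t]=\hat\Sigma_t. \tag{5}
$$
Read backward in time, the first sum in (b) is a martingale. Its increments are 1-sub-Gaussian by Hoeffding's lemma. The second sum is a forward martingale. Lemma B.1(ii) proves (b).

**Step 3. The weighted estimator.** Fix $j,k$ and drop these indices. Let $g_t$ be the weight before clipping, and let $\bar y_t=\Theta_i^\top X_{a_t,t}$. The number $s_t$ is $\mathcal G_t$-measurable, and $\hat\nu_t$ lies in the range of $\hat\Sigma_t$. By (5),
$$
\mathbb E[g_t\bar y_t\mid\mathcal G_t]=\Theta_i^\top\hat\nu_t/s_t,\qquad \mathbb E[g_t^2\mid\mathcal G_t]\le n/L .
$$
We have $|g_t-w_t|\le Lg_t^2/n$ and $\beta_{j,t}\le s_t$. On event (a), this yields
$$
\big|\mathbb E[w_t\bar y_t\mid\mathcal G_t]-\Theta_i^\top\nu/s_t\big|\le2 .
$$

Apply Lemma B.1(i) backward to the centered $w_t\bar y_t$, with $b=2n/L$ and $v=n^2/L$. Apply it also to the centered $w_t^2$, with $b=n^2/L^2$ and $v=n^4/L^3$. We obtain
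$$
\Big|\sum_t\big(w_t\bar y_t-\mathbb E[w_t\bar y_t\mid\mathcal G_t]\big)\Big|\le3n,\qquad \sum_tw_t^2\le4n^2/L .
$$
In forward time, $w_t$ is known before $\eta_{i,t}$ is drawn. So Lemma B.1(ii) gives $|\sum_tw_t\eta_{i,t}|\le3\sigma n$. Together,
$$
\Big|\sum_tw_ty_{i,t}-\Theta_i^\top\nu\sum_ts_t^{-1}\Big|\le(5+3\sigma)n,
$$
which is (c).

The failure probabilities of the three steps are at most $4$, $4$ and $5$ times $(m+1)JKne^{-L}$, respectively. ∎

### A.2 Proof of Theorem 4.2

Fix $t$. For $S\subseteq[J]$, let $\Phi_t^S$ be (4) with the last sum restricted to $j\in S$.

**Step 1. A bound for every sample.** By Lemma B.2, we may exchange the minimum over $(q,\pi)$ and the maximum over $\pi'$. Given $\pi'$, choose $\pi=\pi'$ and, on class $j$,
$$
q_k=\Big(1-\frac1{2t}\Big)\pi'_{jk}+\frac1{2Kt}.
$$
The mismatch is at most $\hat{\mathbb E}_t\sum_k|q_k-\pi'_{j(\xi)k}|\le1/t$. For each observed class, Jensen's inequality gives
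$$
\hat\Sigma_t(q)\succeq\frac1{2\hat p_{j,t}}\sum_k\pi'_{jk}\hat\nu_{jk,t}\hat\nu_{jk,t}^\top .
$$
By (1),
$$
\min\Phi_t^S\le\frac1t+\sqrt{\frac Ln}\sum_{j\in S}\sqrt{2\hat p_{j,t}(r_j\wedge K)}. \tag{6}
$$
Taking $S=[J]$ and using Cauchy–Schwarz proves the first claim.

**Step 2. One population design for all survivors.** Consider the tuples $(\Sigma_j(q^{(j)}))_j$ for which some $\pi\in\Pi$ satisfies $z_j(q^{(j)})=z_j(\pi_j)$ for all $j$. They form a convex set. With $A_j=\Sigma_j(q^{(j)})+\bar\Sigma_j/n$, the function
$$
\sum_j\sqrt{p_j}\sum_k\pi'_{jk}\|\mu_{jk}\|_{A_j^{-1}}
$$
is finite and continuous, convex in the tuple, and linear in $\pi'\in\Pi$. For fixed $\pi'$, taking $\pi=\pi'$ shows that its infimum is at most $\sum_j\sqrt{p_j\kappa_j}<D$.

By Lemma B.2, there are $\pi^\circ\in\Pi$ and rules $q^\circ$ matching its means such that
$$
\max_{\pi'\in\Pi}\sum_j\sqrt{p_j}\sum_k\pi'_{jk}\|\mu_{jk}\|_{A_j^{-1}}\le D. \tag{7}
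$$
These objects do not depend on the arrivals of the phase.

**Step 3. Transfer to the sample.** Condition on $j_1,\dots,j_t$. Call class $j$ *frequent* if it has $N\ge32\Lambda_jL$ arrivals. Fix such a class, drop $j$, and number its arrivals by $s\in[N]$. Choose coordinates on the range of $\bar\Sigma$ in which $\bar\Sigma=I$, so that $\|x_k\|_2^2\le\Lambda$. Put
$$
\gamma=\frac{16\Lambda L}N\in\Big[\frac1n,\frac12\Big],\qquad Y_s=\sum_k(q^\circ_{k,s}-\pi_k^\circ)x_{k,s},
$$
where $q^\circ_{k,s}$ is the rule evaluated at arrival $s$. The $Y_s$ are i.i.d. and centered, with norm at most $2\sqrt\Lambda$.

By Lemmas B.1(iii), B.1(iv) and B.3, the following hold with probability at least $1-(2d+K+1)e^{-L}$:
$$
Q:=\frac1{NK}\sum_{s,k}x_{k,s}x_{k,s}^\top\succeq\frac I2,\qquad
\sum_{s,k}\Big(q^\circ_{k,s}+\frac\gamma K\Big)x_{k,s}x_{k,s}^\top\succeq\frac N2\big(\Sigma(q^\circ)+\gamma I\big),
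$$
$$
\max_k\Big\|\sum_s(x_{k,s}-\mu_k)\Big\|_2\le3\sqrt{N\Lambda L}\le N\sqrt\gamma,\qquad
\Big\|\sum_s\lambda_sY_s\Big\|_2\le Cd\sqrt\Lambda\,L,
$$
the last for some $\lambda\in[1/2,1]^N$. By averaging, we may take $\lambda_s$ equal on identical arrivals. Define the feasible map
$$
q_{k,s}=(1-\gamma)\big[\lambda_sq^\circ_{k,s}+(1-\lambda_s)\pi^\circ_k\big]+\gamma/K .
$$

Any $v$ in this class's span is represented by the coefficients $c_{s,k}=x_{k,s}^\top Q^{-1}v/(NK)$. By Cauchy–Schwarz, $\|v\|_t\le\|v\|_{Q^{-1}}\le\sqrt2\|v\|_2$. The contribution of the class to the mismatch between $q$ and $\pi^\circ$ is therefore at most
$$
\frac1t\Big(\sqrt2\Big\|\sum_s\lambda_sY_s\Big\|_2+2\gamma N\Big)\le\frac{C(\Lambda+d\sqrt\Lambda)L}t. \tag{8}
$$

Since $q_{k,s}\ge(q^\circ_{k,s}+\gamma/K)/4$, the matrix $V=\sum_{s,k}q_{k,s}x_{k,s}x_{k,s}^\top$ dominates both $NA_j/8$ and $N\gamma I/8$. Split $\sum_sx_{k,s}$ into $N\mu_k$ and its deviation. This gives
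$$
\|\hat\nu_{jk,t}\|_{\hat\Sigma_t(q)^{-1}}=\frac1{\sqrt t}\Big\|\sum_sx_{k,s}\Big\|_{V^{-1}}\le\sqrt{8\hat p_{j,t}}\,\big(\|\mu_{jk}\|_{A_j^{-1}}+1\big). \tag{9}
$$
For a frequent class, Theorem 4.1(a) implies $\hat p_{j,t}\le3p_j$.

**Step 4. Combining the designs.** Let $S$ be the set of classes that are not frequent. Extend $q$ to them by $q_k=1/K$. Each adds at most $64\Lambda_jL/t$ to the mismatch. By (7)–(9),
$$
\Phi_t^{[J]\setminus S}(q,\pi^\circ)\le C\big(D\sqrt{L/n}+ML/t\big).
$$
By (6) and $r_j\le\Lambda_j$, we also have $\min\Phi_t^S\le1/t+8\bar ML/t$.

Average $(q,\pi^\circ)$ with a minimizer of $\Phi_t^S$. The mismatch is convex, and the averaged Gram matrix dominates half of each original one. So $\Phi_t^\star$ is at most $\sqrt2$ times the sum of the two bounds. A union bound over $j$ and $t$ proves the second claim.

For the version with $(\bar D,\bar M)$, restrict Step 2 to $q^{(j)}=\pi_j$. Then $Y_s=0$, and the term $d\sqrt\Lambda$ disappears from (8). ∎

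### A.3 Proof of Lemma 5.2

On $\Pi$ we have $|\hat f_i-f_i|\le\varepsilon$. Thus $\pi^\star\in\Pi'$, $U\ge v^\star-\varepsilon$, and $f_i\le\rho+2\varepsilon$ on $\Pi'$ for $i\in[m]$.

Let $a=\rho/(\rho+2\varepsilon)$. Multiplying a maximizer of $\hat f_0$ on $\Pi'$ by $a$ gives a feasible static policy. Hence $v^\star\ge a(U-\varepsilon)$, and $\pi^\star$ survives. Every survivor satisfies
$$
f_0(\pi)\ge a(U-\varepsilon)-2\varepsilon\ge av^\star-4\varepsilon\ge v^\star-(4+2v^\star/\rho)\varepsilon. \qquad\blacksquare
$$

### A.4 Proof of Theorem 5.1

The conclusions of Theorems 4.1 and 4.2 fail with probability at most $\delta/n$ in the phase of length $n$. So they hold in all phases with probability at least $1-\delta$. Work on this event. By Lemma 5.2, $\pi^\star$ is never eliminated.

**Step 1. One round.** Phases begun by round $T$ have $n\le2T$ and $L_n\le CL$. Define
$$
\psi(t)=\min\Big\{D\sqrt{L/t}+ML/t,\ \sqrt{J(d\wedge K)L/t}+JL/t\Big\}.
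$$
Theorems 4.1(a) and 4.2 give $\Phi_t^\star+\sum_j\beta_{j,t}\le C\psi(t)$. Consequently,
$$
|\Theta_i^\top\hat z_t(q_t)-f_i(\pi_t)|\le C\psi(t). \tag{10}
$$

The inequality between harmonic and arithmetic means gives
$$
\varepsilon_{jk}\le(5+3\sigma)\frac4n\sum_{t>n/2}s_{jk,t}.
$$
For $\pi\in\Pi$, we have $\sum_{j,k}\pi_{jk}s_{jk,t}\le\Phi_t^\star+\sum_j\beta_{j,t}$. Therefore $\varepsilon\le C(1+\sigma)\psi(n/2)$.

Every local round $t$ of the next phase has $t\le2n$, so $\psi(n/2)\le4\psi(t)$. Put $Z=v^\star/\rho=OPT/B$. Lemma 5.2, inequality (10) and the trivial bound $|\Theta_i^\top\hat z_t(q_t)|\le1$ now give
$$
\Theta_0^\top\hat z_t(q_t)\ge v^\star-C(1+\sigma)(1+Z)(1\wedge\psi(t)),
$$
$$
\Theta_i^\top\hat z_t(q_t)\le\rho+C(1+\sigma)(1\wedge\psi(t))\qquad(i\in[m]).
$$
These inequalities also hold in the first phase, where $\psi(t)\ge c$.

**Step 2. Summation.** Let $E$ be the minimum in the statement of the theorem. Summing $1\wedge\psi(t)$ over all rounds of these phases gives at most $CE$. For the first entry, use the geometric growth of the phases and $\sum_{\text{phases}}\sum_t1/t\le CL^2$. For the second, use $1\wedge(a+b)\le a+\sqrt b$.

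The deviations in Theorem 4.1(b) total at most $C(1+\sigma)\sqrt{TL}\le C(1+\sigma)E$. Thus, in global time,
$$
\sum_{t\le\tau}\Theta_0^\top X_{a_t,t}\ge\tau v^\star-C(1+\sigma)(1+Z)E,\qquad
\sum_{t\le\tau}y_{i,t}\le\tau\rho+C(1+\sigma)E\quad(i\in[m]).
$$

**Step 3. Early stopping.** If $\tau<T$, some total consumption is at least $\rho T$. Hence $(T-\tau)v^\star\le C(1+\sigma)ZE$. This proves the bound on $\mathrm{Reg}_T$. The version with $(\bar D,\bar M)$ is identical. Since $\mathrm{Reg}_T\le2T$ always, $\delta=1/T$ gives the expectation bound. ∎

*Remark.* Suppose rewards are credited as $\theta_0^{(j_t)\top}\mu_{j_ta_t}$. Replace the first term of (4) by its upper bound $\hat{\mathbb E}_t\sum_k|q_k-\pi_{j(\xi)k}|$. The $(\bar D,\bar M)$ argument in A.2 bounds this term directly. Given $\mathcal G_t$, the credited reward then has mean within $\Phi_t^\star+\sum_j|\hat p_{j,t}-p_j|$ of $f_0(\pi_t)$. One more use of Lemma B.1(ii), for which $L_n$ leaves room, proves the $(\bar\kappa_j,\bar M)$ version of Theorem 5.1 for that expression too.

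### A.5 Proof of Lemma 5.4

**Step 1. A penalized design.** Let $\mathcal K$ be the set of pairs $(z(q),\Sigma(q))$ over rules that never skip, or over such constant rules. It is convex and compact, being a continuous linear image of a weakly compact convex subset of $L^2$.

Choose a probability vector $\pi$ for which the infimum in (2) exceeds $\sqrt\kappa/2$. For $\gamma>0$, let $(z_\gamma,\Sigma_\gamma)$ minimize over $\mathcal K$ the smooth function
$$
\frac{\|z-z(\pi)\|_2^2}{2\gamma}+\sum_k\pi_k\|\mu_k\|_{(\Sigma+\gamma I)^{-1}}.
$$
The choice $q=\pi$ bounds the minimum by $\sqrt d$, so $z_\gamma\to z(\pi)$ as $\gamma\to0$. By compactness and lower semicontinuity, we can fix $\gamma$ such that
$$
A:=\sum_k\pi_ka_k>\sqrt\kappa/2\ge50,\qquad a_k:=\|\mu_k\|_{(\Sigma_\gamma+\gamma I)^{-1}}.
$$
Put $\bar\vartheta=(z(\pi)-z_\gamma)/\gamma$ and $v_k=(\Sigma_\gamma+\gamma I)^{-1}\mu_k/a_k$, with $v_k=0$ if $a_k=0$. Then $v_k^\top\mu_k=a_k$ and $v_k^\top\Sigma_\gamma v_k\le1$.

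**Step 2. The optimality condition.** For every admissible $q$,
$$
\tfrac12\sum_k\pi_ka_k\,v_k^\top(\Sigma(q)-\Sigma_\gamma)v_k\le\bar\vartheta^\top(z_\gamma-z(q))\le\bar\vartheta^\top(z(\pi)-z(q)).
$$
Write $V_k(q)=v_k^\top\Sigma(q)v_k$, $\ \bar\omega_k=\pi_ka_k/A$ and $\Delta_k=h(\bar\vartheta)-\bar\vartheta^\top\mu_k\ge0$. It follows that
$$
\frac A2\Big(\sum_k\bar\omega_kV_k(q)-1\Big)\le G(\bar\vartheta,q)-\sum_k\pi_k\Delta_k. \tag{11}
$$
In particular, $G(\bar\vartheta,q)\ge-A/2$. Taking $q$ to be a best fixed action also gives $\sum_k\pi_k\Delta_k\le A/2$.

**Step 3. The alternatives.** Each of the sets $\{k:a_k<A/4\}$ and $\{k:\Delta_k>2a_k\}$ has $\bar\omega$-mass at most $1/4$. Let $\omega$ be $\bar\omega$ conditioned on the complement of their union, so that $\omega\le2\bar\omega$. Set
$$
\vartheta_0=\bar\vartheta/192,\qquad\vartheta_k=(\bar\vartheta+8v_k)/192,\qquad g=A/384.
$$
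Then $\mathcal I_k(q)\le1/64$ exactly when $V_k(q)\le9$.

If $G(\vartheta_0,q)<g$, then (11) gives $\sum_k\omega_kV_k(q)\le4$. Markov's inequality proves (i).

If $\omega_k>0$ and $V_k(q)\le9$, then $v_k^\top z(q)\le3$ by Jensen's inequality. Comparing with action $k$,
$$
192\,G(\vartheta_k,q)\ge G(\bar\vartheta,q)-\Delta_k+8a_k-24\ge-A/2+6a_k-24\ge A-24\ge A/2.
$$
This proves (ii). ∎

### A.6 Proof of Theorem 5.3

The reward and resource 1 have independent standard Gaussian errors. The other resources are noiseless, and unused unless specified. The intercepts make all the affine means below linear. All asymptotic notation is uniform over policies.

The consumption of resource 1 by time $\tau$ is at most $B+1+\max_t|\eta_{1,t}|$. By optional stopping, for any $\lambda\ge0$,
$$
\mathcal R_T\ge OPT-\lambda B-\mathbb E\sum_{t\le\tau}(\Theta_0-\lambda\Theta_1)^\top X_{a_t,t}-\lambda\,o(\sqrt T). \tag{12}
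$$

Order the classes so that $p_1\ge p_2\ge\cdots$. Call $j$ *hard* if $\kappa_j\ge10^4$, and put
$$
D_1=\sum_{j\text{ hard}}\sqrt{p_j\kappa_j},\qquad D_2=\sum_{j\text{ even}}\sqrt{p_j}.
$$
Since $\sum_j\sqrt{p_j}\le1+2D_2$, we have $D\le2D_1+202D_2+101$. If $D\ge202$, then $\max\{D_1,D_2\}\ge D/408$. Steps 1–4 prove the bound with $D_1$, Step 5 proves it with $D_2$, and Step 6 treats $D<202$.

**Step 1. Instances for hard classes.** Apply Lemma 5.4 to each hard class, obtaining $\vartheta_{j0},\dots,\vartheta_{jK}$, $\omega_j$ and $g_j$. Independently across these classes, let $\vartheta_j=\vartheta_{j0}$ with probability $1/2$ and $\vartheta_j=\vartheta_{jk}$ with probability $\omega_{jk}/2$. For other classes, let $\vartheta_j=0$.

Fix $H$, independent of $T$, with $|\vartheta_{jl}^\top x_k|\le H\sqrt{p_j}/2$ almost surely for all hard $j$ and all $l,k$. Put
$$
\varphi(j,x)=\frac{\vartheta_j^\top x}{\sqrt{p_jT}},\qquad \bar\varphi=\frac H{\sqrt T},\qquad \varphi^\star=\sum_j\frac{p_jh_j(\vartheta_j)}{\sqrt{p_jT}}.
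$$
Let the mean reward be $u+\varphi$, and let the mean use of resource 1 be $\rho+\bar\varphi-\varphi$.

For every hard $j$ and every $l\in\{0,\dots,K\}$, add a *guard resource*. An admitted arrival consumes
$$
\rho+\frac\rho H\,\mathbb 1\{j_t=j\}\big(\vartheta_{jl}^\top x_{a_t,t}-h_j(\vartheta_{jl})\big)\in[0,2\rho]
$$
units of it. The guards are the same in all instances, so they reveal nothing. Every static policy satisfies their constraints. For large $T$, all means lie in the required ranges.

Let $\lambda=(u+\varphi^\star)/(\rho+\bar\varphi-\varphi^\star)=(1+o(1))u/\rho$. Taking the best fixed action of each class with probability $\rho/(\rho+\bar\varphi-\varphi^\star)$ is feasible. Thus $\lambda B\le OPT\le(u+\bar\varphi)T$, and $OPT=(1+o(1))uT$.

**Step 2. Reduction to rules.** Complete the given policy by fictitiously taking action 1 whenever it skips or has stopped. Let $N_0$ count these rounds. We may assume $\mathcal R_T\le(1+u/\rho)D\sqrt T=o(uT)$ on every instance, since otherwise the claim holds. The bound $\mathcal R_T\ge\lambda B-(u+\bar\varphi)(T-\mathbb EN_0)$ then gives $\mathbb EN_0=o(T)$.

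Let $q_t^{(j)}$ be the completed policy's rule for class $j$ given the past. Put
$$
\bar q^{(j)}=\frac1T\sum_{t\le T}q_t^{(j)},\qquad G_j=G(\vartheta_j,\bar q^{(j)}).
$$
On an admitted arrival, $(\Theta_0-\lambda\Theta_1)^\top X=(1+\lambda)(\varphi-\varphi^\star)$. Including the fictitious rounds changes the sum of $\varphi-\varphi^\star$ by at most $2\bar\varphi N_0$. So (12) gives
$$
\mathcal R_T\ge(1+\lambda)\Big[\sum_{j\text{ hard}}\sqrt{p_jT}\,\mathbb EG_j-o(\sqrt T)\Big]. \tag{13}
$$

**Step 3. The guards exclude gains.** Consider the guard of class $j$ with $\vartheta_{jl}=\vartheta_j$. Its total consumption is at most $\rho T+2\rho$. Hence the sum of $\vartheta_j^\top x_{a_t,t}-h_j(\vartheta_j)$ over admitted class-$j$ rounds is at most $H(N_0+2)$. Including the fictitious rounds, it is at most $2H(N_0+1)$.

This last sum equals $-p_jTG_j$ plus a martingale of variance at most $H^2T$. Therefore
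$$
\mathbb E\max\{-G_j,0\}\le\frac{2H(\mathbb EN_0+1)+H\sqrt T}{p_jT}=o(1). \tag{14}
$$
For a context-blind policy, $\bar q^{(j)}$ is a constant rule and $G_j\ge0$. No guards are needed in that case.

**Step 4. Change of measure.** Fix a hard class and the parameters of all other classes, and drop $j$. Let $\mathbb P_l$ be the law of the interaction under $\vartheta_l$. Given the past, round $t$ contributes at most $\mathcal I_k(q_t)/T$ to the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_k$.

Stop just before $\sum_{s\le t}\mathcal I_k(q_s)/T$ would exceed $1/64$, or at $T$ if it never does. This is a stopping time because $q_t$ is predictable. The stopped laws have divergence at most $1/64$, and the event $\mathcal A_k=\{\mathcal I_k(\bar q)\le1/64\}$ is determined by the stopped history. Pinsker's inequality gives $\mathbb P_k(\mathcal A_k)\ge\mathbb P_0(\mathcal A_k)-1/8$.

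Let $b=\mathbb P_0(G(\vartheta_0,\bar q)<g)$. Lemma 5.4(i) gives $\sum_k\omega_k\mathbb P_0(\mathcal A_k)\ge b/2$. By Lemma 5.4(ii), under the prior,
$$
\mathbb P(G_j\ge g_j)\ge\frac{1-b}2+\frac12\Big(\frac b2-\frac18\Big)\ge\frac3{16}.
$$
With (14), the prior average of $\mathbb EG_j$ is at least $3g_j/16-o(1)$.

The bracket in (13) is $O(\sqrt T)$, and $1+\lambda=(1+o(1))(1+u/\rho)$ on every instance. Averaging (13) over the prior therefore yields an instance with $\mathcal R_T\ge c(1+u/\rho)D_1\sqrt T$.

**Step 5. Learning which classes to admit.** For even $j$, let $\varphi_j=\pm1/(4\sqrt{p_jT})$ with independent fair signs. For odd $j$, let $\varphi_j=0$. Give every action of class $j$ mean reward $2u+\varphi_j$ and mean consumption $2\rho-\varphi_j$. With $\lambda=u/\rho$, mean reward minus $\lambda$ times mean consumption is $(1+\lambda)\varphi_j$.

The even classes have total probability at most $1/2$. So a static policy can admit all classes with $\varphi_j>0$ and use odd classes to bring its mean consumption to exactly $\rho$. By weak duality this policy is optimal, and
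$$
OPT=\lambda B+(1+\lambda)T\sum_jp_j\max\{\varphi_j,0\}=(1+o(1))uT.
$$

By (12), each class-$j$ arrival costs $(1+\lambda)|\varphi_j|$ if it is admitted when $\varphi_j<0$, or not admitted when $\varphi_j>0$. Flipping one sign changes the law of the history by divergence at most $4Tp_j\varphi_j^2=1/4$. By Pinsker's inequality, each such decision is wrong with prior probability at least $1/4$. The average regret is thus at least $(1+\lambda)(D_2\sqrt T/16-o(\sqrt T))$.

**Step 6. Small $D$.** Suppose $D<202$, so that $u\ge\rho$. Give every action mean reward $u$ and mean consumption $\rho$. Then $OPT=uT$.

Let $n_0=T-\lfloor\sqrt T/\rho\rfloor$, which is at least $T/2$ for large $T$. The consumptions of successive admissions are i.i.d. $N(\rho,1)$. The first $n_0$ of them total at least $B$ with probability at least $\mathbb P(N(0,1)\ge\sqrt2)$. On that event, at most $n_0$ arrivals are admitted. Hence $\mathcal R_T\ge c(u/\rho)\sqrt T$, which suffices because $u\ge\rho$ and $D<202$. ∎

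## B. Technical Lemmas

**Lemma B.1** (Concentration). *Let $L>0$.*

*(i) (Freedman, 1975.) Suppose martingale differences satisfy $|Z_s|\le b$, and their conditional variances sum to at most $v$. Then $|\sum_sZ_s|\le\sqrt{2vL}+2bL/3$ with probability at least $1-2e^{-L}$.*

*(ii) If each $Z_s$ is conditionally centered and $\sigma_s$-sub-Gaussian, with $\sigma_s$ predictable, then $\mathbb P(|\sum_sZ_s|>\sqrt{2vL},\ \sum_s\sigma_s^2\le v)\le2e^{-L}$.*

*(iii) For i.i.d. vectors with $\|x_s\|_2^2\le\Lambda$, we have $\|\sum_{s\le N}(x_s-\mathbb Ex_s)\|_2\le\sqrt{N\Lambda}(1+\sqrt{2L})$ with probability at least $1-e^{-L}$.*

*(iv) For i.i.d. $r\times r$ matrices with $0\preceq W_s\preceq RI$ and $N\,\mathbb EW_1\succeq8RL\,I$, we have $\sum_{s\le N}W_s\succeq\frac N2\mathbb EW_1$ with probability at least $1-re^{-L}$.*

Part (ii) is Markov's inequality for the exponential supermartingale. Part (iii) is the bounded differences inequality (McDiarmid, 1989). Part (iv) is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) after conjugation by $(N\mathbb EW_1)^{-1/2}$.

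**Lemma B.2** (Sion, 1958). *Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex, both in Euclidean spaces. If $F$ is finite and continuous, concave in $x$ and convex in $y$, then $\inf_y\max_xF=\max_x\inf_yF$.*

**Lemma B.3** (Balancing). *Let $Y_1,\dots,Y_N\in\mathbb R^r$ be i.i.d. and centered, with $\|Y_s\|_2\le R$. With probability at least $1-e^{-L}$, some $\lambda\in[1/2,1]^N$ satisfies*
$$
\Big\|\sum_s\lambda_sY_s\Big\|_2\le4R\big(r\log(3N)+L\big)+R.
$$

*Proof.* Put $Z_s(v)=3v^\top Y_s-|v^\top Y_s|$. By Lemma B.2,
$$
\min_\lambda\Big\|\sum_s\lambda_sY_s\Big\|_2=\frac14\max_{\|v\|_2\le1}\sum_sZ_s(v).
$$
For fixed $v$ in the unit ball, we have $|Z_s|\le4R$, $\ \mathbb EZ_s=-\mathbb E|v^\top Y_s|$ and $\mathbb EZ_s^2\le16R\,\mathbb E|v^\top Y_s|$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives $\mathbb E\exp(Z_s/(16R))\le1$.

Take a $1/N$-net of the unit ball with at most $(3N)^r$ points. By Markov's inequality and a union bound, $\sum_sZ_s\le16R(r\log(3N)+L)$ on the net with probability at least $1-e^{-L}$. The sum is $4RN$-Lipschitz in $v$, so passing to the whole ball adds at most $4R$. ∎
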